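# A Two-Thirds Law for Offline Optimization with Gradient-Matched Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline optimizers search a learned surrogate in place of an expensive target. Hoang et al. (2024) bounded the loss of surrogate gradient ascent against $m$ steps of true gradient ascent with step size $\lambda$. For an $\ell$-Lipschitz, $\mu$-smooth target, their bound is linear in the uniform gradient error $\varepsilon$ and in the amplification $A=(1+\lambda\mu)^m$. We determine how far any search procedure can reduce the shortfall against this benchmark.

With full access to the surrogate, we find the exact deterministic minimax shortfall in every dimension, provided $A\ge5$ and $\ell\ge3\varepsilon$. The same formula is correct within a factor of four whenever $\varepsilon\le\ell$, also for randomized procedures. In the small-step limit with $T=m\lambda$ and $5<e^{\mu T}\le\ell/\varepsilon$, it equals
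$$\big(3\cdot2^{1/3}e^{2\mu T/3}-4\big)\,\varepsilon^2/\mu .$$

We also treat procedures that make $N\ge2(m+1)$ surrogate queries and return $n\le N$ designs. When $\lambda\mu\le1$, $\varepsilon A\le\ell$ and the dimension is at least $1+\log A$, our upper and lower bounds match up to constant factors and an additive $\varepsilon^2/\mu$.

## 1. Introduction

In molecule, material and hardware design, each evaluation of the objective may require a physical experiment. Offline optimization therefore fits a surrogate to past measurements, searches the surrogate, and recommends a short list of designs (Trabucco et al., 2022). Its success depends on how errors in the surrogate carry over to those designs.

Hoang et al. (2024) proposed to measure this against the design that gradient ascent would have reached on the true target. They proved that $m$ steps on the surrogate end within
$$m\lambda\ell\,(1+\lambda\mu)^{m-1}\,\varepsilon\tag{1}$$
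of that design in target value, where $\varepsilon$ is the largest gradient error. This bound motivates their training method, MATCH-OPT. It concerns one particular search, although a trained surrogate can be searched in any way we like.

Two questions follow. *First*, what is the best guarantee that any procedure can extract from a gradient error of $\varepsilon$? *Second*, how does that guarantee depend on the number of surrogate evaluations and on the length of the final list?

**Contributions.** We study the *shortfall*, which charges a procedure only for ending below the benchmark.

**1.** We give a formula for the minimax shortfall when $\varepsilon\le\ell$. It is exact for deterministic procedures if $(1+\lambda\mu)^m\ge5$ and $\ell\ge3\varepsilon$, and it is always correct within a factor of four. For small steps and small errors, it replaces the order $\ell\varepsilon e^{\mu T}/\mu$ of surrogate ascent by $\varepsilon^2e^{2\mu T/3}/\mu$, where $T=m\lambda$ (Section 3).

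**2.** For $\lambda\mu\le1$, we give a rule that attains the optimal small-error order without knowing $\varepsilon$ or $\ell$. With small steps, it stops surrogate ascent two thirds of the way through and takes one long, global proximal step (Section 4).

**3.** For $\lambda\mu\le1$ and small errors, we bound the minimax shortfall on both sides for $N$ queries and $n$ returned designs. The two bounds differ in having $d$ or $d-1$ in the exponents, where $d$ is the dimension, and by an additive $\varepsilon^2/\mu$. With small steps, one term of the upper bound decays as $N^{-4/d}$ and the other as $n^{-4/(3d)}$. For large amplification, reaching the optimum thus takes exponentially many queries in $d$ (Section 4).

## 2. Background and Problem Setup

**Target and Surrogate.** Let $g:\mathbb R^d\to\mathbb R$ be the target to be maximized and let $f$ be its surrogate. Norms are Euclidean, $\mathbb B(c,r)$ is a closed ball, and $t_+=\max\{t,0\}$.

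**Assumption 2.1.** The parameters satisfy $\mu>0$ and $0<\varepsilon\le\ell$. The target is $\ell$-Lipschitz and has a $\mu$-Lipschitz gradient. The surrogate is differentiable, and $\|\nabla f(x)-\nabla g(x)\|\le\varepsilon$ for all $x$.

We call such a pair $(f,g)$ *admissible*. The assumption is in force throughout.

**Gradient-based Search.** From a common start $x_0=y_0$, with step size $\lambda>0$, define
$$x_{j+1}=x_j+\lambda\nabla g(x_j),\qquad y_{j+1}=y_j+\lambda\nabla f(y_j).$$
The benchmark is $g(x_m)$, where $m\ge1$. We write
$$h=\lambda\mu,\qquad T=m\lambda,\qquad A=(1+h)^m,\qquad L=\ell/\varepsilon .$$
For $h\le1$ we also use
$$\beta=\frac{\log(1+h)}{-\log(1-h)}\in[0,1),\qquad\gamma=\frac2{2+\beta},$$
with $\beta=0$ at $h=1$. Thus $\gamma=1$ at $h=1$, and $\gamma\to2/3$ as $h\to0$.

**Search Procedures.** A procedure knows $x_0,m,\lambda,\mu,\ell,\varepsilon$, and learns about $g$ only through $f$. With *full access*, its output may be any function of $f$. With a *query budget*, it observes $(f(x),\nabla f(x))$ at adaptively chosen points. A randomized procedure also uses a seed independent of $(f,g)$.

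**Q1.** What is the smallest worst-case shortfall with full access? Section 3 answers this.

**Q2.** What can be achieved with $N$ queries and $n$ returned designs? Section 4 addresses this.

## 3. Theoretical Analysis

**Definition 3.1.** The *shortfall* of a design $z$ is $(g(x_m)-g(z))_+$. The *risk* of a procedure is the supremum of its expected shortfall over admissible pairs. Let $\mathcal R_{\rm det}$ and $\mathcal R_{\rm rand}$ be the infima of the risk over deterministic and randomized full-access procedures that return one design.

The bound (1) controls an absolute difference, so it also bounds the shortfall of $y_m$. The Remark below shows that passing to the shortfall does not by itself remove the factor $\ell\varepsilon A$.

For $0\le j<m$, put $b_j=(1-h)^{j-m}$ if $h<1$ and $b_j=\infty$ if $h\ge1$. Put $b_m=1$. For $q>0$ define
$$D(q)=h\sum_{j=0}^{m-1}\min\{(1+h)^j,\ L,\ qb_j\},\qquad
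\Phi=\max_{1\le q\le L}\Big\{2D(q)-\tfrac12(q-2)_+^2\Big\}.\tag{2}$$

**Theorem 3.2 (Minimax risk in terms of gradient error).** *For every $d\ge1$, $m\ge1$ and $\lambda>0$,*
$$\frac{\varepsilon^2}{4\mu}\,\Phi\ \le\ \mathcal R_{\rm rand}\ \le\ \mathcal R_{\rm det}\ \le\ \frac{\varepsilon^2}{\mu}\,\Phi .$$
*If $A\ge5$ and $\ell\ge3\varepsilon$, then $\mathcal R_{\rm det}=\varepsilon^2\Phi/\mu$. The lower bounds hold even if the surrogate is required to be $\mu$-smooth.*

The proof is in Appendix A. The next result evaluates the formula.

**Corollary 3.3 (Two-thirds law).**

*(i) Fix $\mu,T,\ell,\varepsilon$ with $5<e^{\mu T}\le\ell/\varepsilon$, and let $\lambda=T/m$. Then*
$$\lim_{m\to\infty}\mathcal R_{\rm det}=\frac{\varepsilon^2}{\mu}\Big(3\cdot2^{1/3}e^{2\mu T/3}-4\Big).$$

*(ii) If $\lambda\mu\le1\le\mu T$, both $\mathcal R_{\rm det}$ and $\mathcal R_{\rm rand}$ are within universal constant factors of*
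$$\frac{\varepsilon\ell}{\mu}\log\Big(1+\frac{\varepsilon}{\ell}A^{\gamma}\Big).$$

By (ii), the risk has order $\varepsilon^2A^\gamma/\mu$ until $\varepsilon A^\gamma$ reaches $\ell$. After that, it grows only linearly with the horizon.

**Where the Exponent Comes From.** Informally, take $\mu=\varepsilon=1$ and continuous time, and let $p$ be the gradient norm at the true endpoint. Forward in time, the two trajectories separate at most like $e^t$. Backward from the endpoint, the true trajectory has speed at most $pe^{T-t}$.

Switching between these estimates where they cross places the true endpoint within about $2\sqrt{pe^T}$ of an *intermediate* surrogate iterate. Comparing designs through the surrogate over this distance loses about $4\sqrt{pe^T}$. However, an endpoint with gradient norm $p$ has a neighbor that is better by $p^2/2$. The net loss $4\sqrt{pe^T}-p^2/2$ is largest at $p=(4e^T)^{1/3}$, and the crossing then occurs at $t=2T/3+O(1)$. Our lower bound is a single example on which all of these estimates are tight together.

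**Remark (Surrogate ascent).** Let $r=\varepsilon(A-1)/\mu$. Lemma A.1 gives $\|x_m-y_m\|\le r$, so the shortfall of $y_m$ is at most $\ell r$. This is nearly attained when $\varepsilon A\le\ell$. On the line, start at $0$, let $g'(t)$ be $\ell/A+\mu t$ clipped to $[-\ell,\ell]$, and let $f(t)=g(t)-\varepsilon t$. Then
$$g'(x_j)=(1+h)^j\ell/A,\qquad f'(y_j)=(1+h)^j(\ell/A-\varepsilon)\qquad(0\le j\le m).$$
Hence $x_m-y_m=r$, and the shortfall is $\ell r-\mu r^2/2\ge\ell r/2$. The gain in Corollary 3.3 therefore requires a different search.

**Value Matching.** Theorem 4.1 of Hoang et al. (2024) combines gradient and value errors in one bound. For an optimal search, having both guarantees is worth at most a constant factor more than having the better one.

**Corollary 3.4 (Minimax risk with a value guarantee).** *Let $\mu T\ge1$ and $\eta>0$. Restrict to admissible pairs with $\sup|f-g|\le\eta$. The deterministic and randomized minimax risks then both lie between*
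$$\min\Big\{\frac{\varepsilon^2\Phi}{4\mu},\ \frac\eta5\Big\}\qquad\text{and}\qquad\min\Big\{\frac{\varepsilon^2\Phi}{\mu},\ 2\eta\Big\}.$$

Both corollaries are proved in Appendix B.

## 4. Explicit Algorithm: ANCHOR-OPT

The procedure behind Theorem 3.2 uses $\varepsilon$, which is rarely known. The following rule needs only $m$, $\lambda$ and $\mu$.

> **Algorithm 1: ANCHOR-OPT**
>
> **Input:** surrogate $f$, start $x_0$, and $m,\lambda,\mu$ with $\lambda\mu\le1$.
>
> 1. Run $k=\lceil\gamma m\rceil$ steps of surrogate ascent and set $a=y_k$.
> 2. Return a global maximizer of $z\mapsto f(z)-\dfrac{\mu}{4A^\gamma}\|z-a\|^2$.

A maximizer exists because $f$ is Lipschitz.

**Theorem 4.1 (Risk bound without knowledge of the error).** *If $\lambda\mu\le1$, the shortfall of Algorithm 1 is at most $8A^\gamma\varepsilon^2/\mu$ on every admissible pair.*

The proof is in Appendix C. By Corollary 3.3(ii), this order is optimal when $\mu T\ge1$ and $\varepsilon A^\gamma\le\ell$.

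**Practical Considerations.** Step 2 is a global optimization problem, so its cost needs attention. In addition, standard evaluations accept a list of designs, often 128, and report its best member. We account for both resources. Let $\mathcal R(N,n)$ be the minimax risk of randomized procedures that make at most $N$ queries and return at most $n$ designs. The shortfall of a list is that of its best member under $g$.

**Theorem 4.2 (Risk with limited queries and candidates).** *Let $d\ge2$, $\lambda\mu\le1$, $N\ge2(m+1)$ and $1\le n\le N$. Put*
$$\Lambda_d=A^2N^{-2(1+\beta)/d}+A^\gamma n^{-\gamma(1+\beta)/d}.$$
*There are universal constants $c,C>0$ such that:*

*(i) $\mathcal R(N,n)\le C\Lambda_d\,\varepsilon^2/\mu$, and a deterministic procedure achieves this bound.*

*(ii) If $\varepsilon A\le\ell$, then $\mathcal R(N,n)\ge(c\Lambda_{d-1}-1)\,\varepsilon^2/\mu$.*

*(iii) If $\varepsilon A\le\ell$ and $d\ge1+\log A$, then $1+\mu\mathcal R(N,n)/\varepsilon^2$ is within universal constant factors of $1+\Lambda_d$.*

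The proof is in Appendix D.

**Complexity Analysis.** Suppose $\varepsilon A\le\ell$. To bring the risk of a single design down to order $A^\gamma\varepsilon^2/\mu$, it suffices to make $\lceil A^{\gamma d/2}\rceil+2(m+1)$ queries. At least $(c'A^{\gamma/2})^{d-1}$ queries are necessary, where $c'>0$ depends only on the constant allowed in the risk. For small steps, $A^{\gamma/2}$ tends to $e^{\mu T/3}$.

With at most $2^d$ queries and $A$ above a universal constant, the risk remains of order $A^2\varepsilon^2/\mu$. Likewise, a list of at most $2^d$ designs reduces the second term of $\Lambda_d$ by only a constant factor.

## 5. Numerical Illustration

We ran no experiments. The table evaluates the proved bounds for $\mu=\ell=1$, $T=12$ and $\varepsilon=10^{-6}$, in the limit $m\to\infty$.

| Search | Worst-case shortfall |
|---|---|
| Surrogate ascent, by (1) | at most $1.96$ |
| Surrogate ascent, by the Remark | between $0.149$ and $0.163$ |
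| Algorithm 1 | at most $2.4\times10^{-8}$ |
| Best deterministic full-access procedure | approximately $1.13\times10^{-8}$ |

## 6. Related Work

**Guarantees for Offline Optimization.** The closest work is Hoang et al. (2024), from which we take the benchmark and the error model. Lyu et al. (2026) analyze ranking error under distribution shift. Qian et al. (2026) show that accuracy along the optimizer's trajectory suffices for submodular and convex problems. Bounja et al. (2026) derive exact worst-case bounds for near-minimizers of strongly convex smooth surrogates. We know of no earlier minimax analysis of the gradient ascent benchmark for nonconcave targets.

**Optimization with Inexact Information.** Devolder et al. (2014) and Kerger et al. (2024) treat inexact first-order oracles for convex objectives. Jin et al. (2018) separate polynomial-query from unlimited-query procedures for finding approximate local minima from an approximate objective. Theorem 4.2 asks the analogous question for a different goal and covers the intermediate budgets. Exponential sensitivity of nonconvex gradient trajectories is well known (Hardt et al., 2016; Elkabetz and Cohen, 2021).

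**Techniques.** Several ingredients are standard:

- The forward estimate is the discrete Grönwall argument that also underlies (1).
- Conservative selection appears in offline design (Trabucco et al., 2021) and, relative to a baseline, in safe policy improvement (Petrik et al., 2016).
- Global proximal steps are used in nonconvex optimization (Heaton et al., 2022).
- Piecewise quadratic worst cases are familiar from Drori and Teboulle (2014).
- Hiding a bump from an oracle algorithm is classical (Nemirovski and Yudin, 1983).

Our additions are the localization of the endpoint from both ends of the trajectory, its balance against the gain from the final gradient, and the matching examples.

## 7. Conclusion

For small steps and small errors, an optimal search turns a gradient error $\varepsilon$ into a shortfall of order $\varepsilon^2e^{2\mu T/3}/\mu$, and no procedure does better. Surrogate ascent loses a power of $\varepsilon$ and has a larger exponential rate. When the amplification is large, recovering the optimal rate takes a number of surrogate evaluations that is exponential in the dimension.

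## A. Proof of Theorem 3.2

**Normalization.** Replace $g(x)$ by $(\mu/\varepsilon^2)\,g(x_0+\varepsilon x/\mu)$, and do the same for $f$. This multiplies shortfalls by $\mu/\varepsilon^2$. In all proofs we may therefore assume
$$x_0=0,\qquad\mu=\varepsilon=1,\qquad\lambda=h,\qquad\ell=L.$$
In particular, $f-g$ is $1$-Lipschitz. We write $p=\|\nabla g(x_m)\|$.

### A.1 Upper bound

**Lemma A.1.** *For $0\le j\le m$ and every $q>0$ with $q\ge p$,*
$$\|x_j-y_j\|\le(1+h)^j-1,\qquad\|\nabla g(x_j)\|\le\min\{L,qb_j\}.$$

*Proof.* We have $\|\nabla g(x_j)-\nabla f(y_j)\|\le\|x_j-y_j\|+1$. Hence $\|x_{j+1}-y_{j+1}\|\le(1+h)\|x_j-y_j\|+h$, and induction gives the first claim.

Smoothness gives $\|\nabla g(x_{j+1})\|\ge(1-h)\|\nabla g(x_j)\|$. For $h<1$, iterating from $j$ to $m$ gives $\|\nabla g(x_j)\|\le pb_j$. For $h\ge1$ and $j<m$, only the Lipschitz bound is asserted. ∎

**Lemma A.2.** *If $z$ maximizes $f(\cdot)-\|\cdot-a\|$ over a set $S$, then $g(z)\ge g(x)-2\|x-a\|$ for all $x\in S$.*

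*Proof.* Since $f-g$ is $1$-Lipschitz,
$$
\begin{aligned}
g(z)-g(a)&\ge f(z)-f(a)-\|z-a\|\\
&\ge f(x)-f(a)-\|x-a\|\ \ge\ g(x)-g(a)-2\|x-a\|.\qquad∎
\end{aligned}
$$

For $0\le k\le m$, let
$$D_k(q)=h\sum_{j<k}(1+h)^j+h\sum_{k\le j<m}\min\{L,qb_j\}.$$
The first term equals $(1+h)^k-1$. By Lemma A.1,
$$\|x_m-y_k\|\le\|x_k-y_k\|+\|x_m-x_k\|\le D_k(q)\quad\text{for } q=\max\{p,1\}\in[1,L].\tag{3}$$
The sequence $(1+h)^j$ increases in $j$, while $\min\{L,qb_j\}$ does not increase. Hence $\min_kD_k(q)=D(q)$ for every $q$.

For a probability vector $\pi$ on $\{0,\dots,m\}$ and $q\in[1,L]$, put
$$\Psi(\pi,q)=2\sum_k\pi_kD_k(q)-\tfrac12(q-2)_+^2 .$$
This function is continuous on a product of compact convex sets, linear in $\pi$ and concave in $q$. For such a function, the minimax theorem (Sion, 1958) gives $\min_\pi\max_q\Psi=\max_q\min_\pi\Psi$. The right side equals $\Phi$. Fix a minimizing $\pi$, which depends only on $(m,h,L)$.

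The procedure sets $a=\sum_k\pi_ky_k$ and returns a maximizer $z$ of $f(\cdot)-\|\cdot-a\|$ over $S=\mathbb B(0,(mh+1)L)$.

Let $q=\max\{p,1\}$ and $t=(p-2)_+=(q-2)_+$. Let $x$ be the point at distance $t$ from $x_m$ in the direction of $\nabla g(x_m)$, with $x=x_m$ if $t=0$. Then $x\in S$, and smoothness gives $g(x)\ge g(x_m)+pt-t^2/2$. By Lemma A.2 and (3),
$$
\begin{aligned}
g(x_m)-g(z)&\le2\|x_m-a\|+2t-pt+t^2/2\\
&=2\|x_m-a\|-t^2/2\ \le\ \Psi(\pi,q)\ \le\ \Phi .
\end{aligned}
$$
Since $\Phi>0$, this proves $\mathcal R_{\rm det}\le\Phi$.

### A.2 Two targets with one surrogate

Fix $q\in[1,\min\{A,L\}]$. Write $D=D(q)$ and $R=D+q-1$. Define an even function $F$ and an odd function $\tau$ by $F(0)=\tau(0)=0$ and
$$F'(t)=\big(\min\{t,\ L-1,\ R-t\}\big)_+,\qquad\tau'(t)=\big(\min\{1,\ R+1-t\}\big)_+\qquad(t\ge0).$$
Let $f=F$ and $g_\pm=F\pm\tau$, viewed as functions of the first coordinate.

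Both $F'$ and $\tau'$ are $1$-Lipschitz. The first vanishes outside $[-R,R]$ and the second is constant on $[-R,R]$, so $g_\pm$ are $1$-smooth. Also $|F'\pm\tau'|\le L$ and $|\tau'|\le1$. Thus both pairs $(f,g_\pm)$ are admissible, and $f$ is $1$-smooth.

**Lemma A.3.** *After $m$ steps, gradient ascent on $g_\pm$ has first coordinate $\pm D$. Both benchmarks equal $F(D)+D$.*

*Proof.* Since $g_-(x)=g_+(-x)$, it suffices to treat $g_+$. For $0\le j\le m$, put
$$w_j=\min\{(1+h)^j,L,qb_j\},\qquad t_j=h\sum_{i<j}w_i .$$
Then $w_0=1$, $w_m=q$ and $t_m=D\le R$. The iterates are the $t_j$ once we show that $w_j$ equals
$$g_+'(t_j)=\min\{1+t_j,\ L,\ R+1-t_j\}.\tag{4}$$

The definition of $w_j$ gives
$$(1-h)w_j\le w_{j+1}\le(1+h)w_j.\tag{5}$$
So $w_j-t_j$ does not increase and $w_j+t_j$ does not decrease. Comparing with $j=0$ and $j=m$ yields $w_j\le1+t_j$ and $w_j\le R+1-t_j$. Thus $w_j$ is at most each of the three terms in (4). It also equals one of them:

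- If $w_j=L$, this is immediate.
- If $w_j=(1+h)^j$, then (5) forces $w_i=(1+h)^i$ for all $i\le j$. Hence $w_j=1+t_j$.
- If $w_j=qb_j$, then $j=m$ or $h<1$, and (5) forces $w_i=qb_i$ for all $i\ge j$. Hence $w_i+t_i$ is constant for $i\ge j$, and $w_j=R+1-t_j$.

Finally, $\tau(D)=D$ because $D\le R$. ∎

### A.3 Randomized procedures

The output $z$ has the same distribution under both targets, and $g_++g_-=2f$. For every $z$, the average of the two shortfalls is therefore at least
$$F(D)+D-\max F\ \ge\ D-\int_D^R(R-t)\,dt\ =\ D-\tfrac12(q-1)^2 .$$
It follows that
$$\mathcal R_{\rm rand}\ \ge\ \Gamma:=\max_{1\le q\le\min\{A,L\}}\Big\{D(q)-\tfrac12(q-1)^2\Big\}.\tag{6}$$

The function $D(\cdot)$ is nondecreasing, is constant on $[A,\infty)$, and satisfies
$$D(sq)\ge sD(q)\qquad(0<s\le1).\tag{7}$$
So (2) has a maximizer $q_*\le\min\{A,L\}$. Taking $q=\max\{1,q_*/2\}$ in (6) gives
$$\Gamma\ge\tfrac12D(q_*)-\tfrac18(q_*-2)_+^2=\Phi/4 .$$

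### A.4 Deterministic procedures

Let $A\ge5$ and $L\ge3$. The objective in (2) is nondecreasing on $[1,2]$, so it has a maximizer $q\in[2,\min\{A,L\}]$. Use this $q$ in the construction.

We first show that $R\ge4$. Otherwise (4) gives $w_j\le(R+2)/2<3$ for all $j$. Since $w_m<3<A$, there is a first index $k$ with $w_k<(1+h)^k$. Then $t_k=(1+h)^k-1$. As $w_k<L$, we also have $w_k=qb_k\ge2(1+h)^{m-k}$. Hence
$$R+2\ \ge\ w_k+t_k+1\ \ge\ 2(1+h)^{m-k}+(1+h)^k\ \ge\ 2\sqrt{2A}\ >\ 6,$$
a contradiction.

By symmetry, suppose the procedure's output on $f$ has nonnegative first coordinate, and choose the target $g_-$. Its derivative is nonpositive on $[0,1]$, nonnegative on $[1,R-1]$, and nonpositive afterwards. The derivative integrates to $-1/2$ over $[0,1]$. On $[1,3]$ it is at least $\min\{t-1,3-t\}$, which integrates to $1$. So the maximum of $g_-$ on $[0,\infty)$ is attained at $R-1$.

Since $q\ge2$, we have $R-1\ge D$, and
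$$g_-(R-1)\le F(D)-D+\int_D^{R-1}(R-1-t)\,dt=F(D)-D+\tfrac12(q-2)^2 .$$
By Lemma A.3, the shortfall is at least $2D-\tfrac12(q-2)^2=\Phi$. This completes the proof of Theorem 3.2. ∎

## B. Proofs of Corollaries 3.3 and 3.4

**Proof of Corollary 3.3(i).** Let $E=e^{mh}$, which is $e^{\mu T}$ in the original units. Since $A\to E>5$ and $L\ge E$, the equality in Theorem 3.2 holds for large $m$. Since $A\le E\le L$, the term $L$ in (2) is inactive, and we may restrict $q$ to $[1,E]$. Uniformly on this interval,
$$D(q)\ \longrightarrow\ \int_0^{\log E}\min\{e^t,\ qEe^{-t}\}\,dt=2\sqrt{qE}-1-q .$$
The limiting objective increases on $[1,2]$. On $[2,E]$ it equals $4\sqrt{qE}-q^2/2-4$. This concave function is maximized at $q=(4E)^{1/3}\in[2,E]$, with value $3\cdot2^{1/3}E^{2/3}-4$. ∎

**Proof of Corollary 3.3(ii).** Define $I(V)=\int_0^V\min\{1,L/u\}\,du$. Then $\min\{V,L\}\le I(V)\le V$. Comparing the integrand with $L/(L+u)$ gives
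$$L\log(1+V/L)\le I(V)\le2L\log(1+V/L).$$
So it suffices to prove $M/4\le\Phi\le108M$ for $M=I(A^\gamma)$.

*Estimating $D$.* For $1\le q\le A$, let $V=V(q)=(Aq^\beta)^{1/(1+\beta)}\in[1,A]$. Define the real number $j_*\in[0,m]$ by $(1+h)^{j_*}=V$. If $h<1$, then also $q(1-h)^{j_*-m}=V$. If $h=1$, then $j_*=m$. In both cases, for $0\le j<m$,
$$\min\{(1+h)^j,qb_j\}=\begin{cases}V(1+h)^{j-j_*},&j\le j_*,\\ V(1-h)^{j-j_*},&j>j_*.\end{cases}$$
This is at most $Ve^{-h|j-j_*|/2}$. Comparing the sum on each side of $j_*$ with an integral gives
$$D(q)\le2\big(h\min\{L,V\}+2I(V)\big)\le6I(V).$$
For $j<j_*$, the $j$th term of $D(q)$ is at least $I((1+h)^{j+1})-I((1+h)^j)$. Hence $D(q)\ge I(V)-1$. Also $D(q)\ge mh\ge1$. Therefore
$$\tfrac12I(V(q))\le D(q)\le6I(V(q)).\tag{8}$$

*Upper bound on $\Phi$.* Let $K=A^{\gamma/2}$, so that $V(K)=K^2$ and $M\le K^2$. By monotonicity, (7) and (8), $D(q)\le6M(1+q/K)$ for every $q$. With $t=(q-2)_+$,
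$$2D(q)-t^2/2\le36M+12Mt/K-t^2/2\le36M+72M^2/K^2\le108M .$$

*Lower bound on $\Phi$.* Let $Q=\min\{K,\sqrt L\}$, so that $Q^2\le M$. We claim that $I(V(Q))\ge3M/4$. This is clear if $Q=K$. Otherwise
$$V(Q)/L=(K^2/L)^{(2+\beta)/(2+2\beta)}\ge(K^2/L)^{3/4},$$
and the claim follows from $I(V)=L(1+\log(V/L))$ for $V\ge L$. By (8), $D(Q)\ge3M/8$. Taking $q=\max\{1,Q/2\}$ in (2) and using (7) gives $\Phi\ge D(Q)-Q^2/8\ge M/4$. ∎

**Proof of Corollary 3.4.** Rescale $\eta$ along with the function values. Maximizing $f$ over $\mathbb B(0,mhL)$, which contains $x_m$, gives shortfall at most $2\eta$. Together with Theorem 3.2, this proves the upper bound.

For the lower bound, use the construction of Appendix A.2 with a maximizer $q$ of (6). If $q>1$, compare $q$ with $sq$, apply (7), and let $s\uparrow1$. This gives $q(q-1)\le D$, which also holds when $q=1$. Thus $(q-1)^2\le D$ and $\Gamma\ge D/2$. Since $D\ge mh\ge1$,
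$$\sup|f-g_\pm|=R+\tfrac12\le D+\sqrt D+\tfrac12\le5\Gamma .$$
Put $\theta^2=\min\{1,\eta/(5\Gamma)\}$, and replace each of the three functions $\varphi$ by $\theta^2\varphi(\cdot/\theta)$. The pairs remain admissible, trajectories scale by $\theta$, and value differences scale by $\theta^2$. The value error is now at most $\eta$. The average shortfall is at least $\theta^2\Gamma\ge\min\{\Phi/4,\eta/5\}$. ∎

## C. Proof of Theorem 4.1

From now on $h\le1$. Let $x^+=x_m+\nabla g(x_m)$. Smoothness gives, for every $x$,
$$g(x)\ge g(x_m)+\tfrac12p^2-\tfrac12\|x-x^+\|^2.\tag{9}$$
For $K\ge1$, let $s$ be the largest integer in $[0,m]$ with $(1-h)^s\ge1/K$, taking $s=0$ when $h=1$. Set $k(K)=m-s$.

**Lemma C.1.** *For every $K\ge1$, $\ \|x^+-y_{k(K)}\|\le2AK^{-\beta}+Kp$.*

*Proof.* Write $k=k(K)$. If $h=1$, then $k=m$ and $\beta=0$, and Lemma A.1 gives the claim. Let $h<1$. By the same lemma,
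$$\|x^+-x_k\|\le p+hp\sum_{i=1}^s(1-h)^{-i}=p(1-h)^{-s}\le Kp .$$
If $k=0$, then $x_k=y_k$. Otherwise the maximality of $s$ gives $(1+h)^{s+1}=(1-h)^{-\beta(s+1)}\ge K^\beta$. Hence $\|x_k-y_k\|\le A(1+h)^{-s}\le2AK^{-\beta}$. ∎

Take $K=A^{\gamma/2}$. Then $s=\lfloor m\beta/(2+\beta)\rfloor$, so $k(K)=\lceil\gamma m\rceil$, and $AK^{-\beta}=K^2$. The anchor of Algorithm 1 therefore satisfies
$$\Delta:=\|x^+-a\|\le2K^2+Kp.$$
Let $z$ be the output. Using $\|z-a\|\le K^2+\|z-a\|^2/(4K^2)$ and then the optimality of $z$,
$$
\begin{aligned}
g(z)-g(a)&\ge f(z)-f(a)-\frac{\|z-a\|^2}{4K^2}-K^2\\
&\ge f(x^+)-f(a)-\frac{\Delta^2}{4K^2}-K^2\\
&\ge g(x^+)-g(a)-\Big(K+\frac{\Delta}{2K}\Big)^2 .
\end{aligned}
$$
The last square is at most $(2K+p/2)^2\le8K^2+p^2/2$. By (9), $g(x^+)\ge g(x_m)+p^2/2$. Hence $g(z)\ge g(x_m)-8A^\gamma$. ∎

## D. Proof of Theorem 4.2

### D.1 Upper bound

We use the standard volume bound: a ball of radius $r$ has a $\delta$-net of at most $(1+2r/\delta)^d$ points. Set
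$$\rho=\max\Big\{A\big(85N^{-1/d}\big)^{1+\beta},\ \Big[A\big(170\,n^{-1/d}\big)^{1+\beta}\Big]^{\gamma/2}\Big\}.$$
Then $\rho^2\le85^4\Lambda_d$. We give a procedure with shortfall at most $2\rho^2$.

Use $m+1\le N/2$ queries to compute $y_0,\dots,y_m$ and $y^+=y_m+\nabla f(y_m)$. By Lemma A.1,
$$\|x^+-y^+\|\le2\|x_m-y_m\|+1\le2A.$$
If $\rho>A$, return $y^+$. By (9), its shortfall is at most $2A^2\le2\rho^2$.

Now let $\rho\le A$. Call the numbers $q=2^i\rho$, $i\ge0$, *scales*. For a scale $q\le A$, let $K_q=(A/q)^{1/(1+\beta)}$ and $a_q=y_{k(K_q)}$. Lemma C.1 gives
$$\|x^+-a_q\|\le K_q(2q+p).\tag{10}$$
Write $K=K_\rho$. The choice of $\rho$ ensures that
$$85K\le N^{1/d},\qquad170K/\rho\le n^{1/d}.$$

**Queries.** For each scale $q\le A$, take a $(q/4)$-net of $\mathbb B(a_q,4qK_q)$. Also take an $(A/4)$-net of $\mathbb B(y^+,2A)$. Let $S$ be their union. Since $K_{2^i\rho}\le2^{-i/2}K$ and $d\ge2$,
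$$|S|\le2(33K)^d+17^d\le3(33K)^d\le N/2 .$$
Query $f$ on $S$.

**Candidates.** Form a set $\mathcal A$ of anchors. It contains $a_\rho$ and, for each scale $q<40K$, a $(q^2/5)$-net of $\mathbb B(a_\rho,8Kq)$. Each such net has at most $(120K/q)^d$ points. If $\rho\ge40K$, then $|\mathcal A|=1$. Otherwise
$$|\mathcal A|\le1+\tfrac43(120K/\rho)^d\le2(120K/\rho)^d\le(170K/\rho)^d\le n .$$
For each $a\in\mathcal A$, return a maximizer $z_a$ of $f(\cdot)-\|\cdot-a\|$ over $S$.

**Analysis.** Let $u=\max\{p,\rho\}$, and let $q$ be the scale with $q\le u<2q$. Some $x\in S$ satisfies $\|x-x^+\|\le u/4$. If $u\le A$, this follows from (10) and the net at scale $q$. If $u>A$, it follows from the net around $y^+$.

By (9) and $p^2\ge u^2-\rho^2$,
$$g(x)\ge g(x_m)+\tfrac{15}{32}u^2-\tfrac12\rho^2 .$$
By (10) at scale $\rho$, we have $\|x-a_\rho\|\le3Ku+u/4\le8Kq$. So some anchor $a$ is within $q^2/5$ of $x$: a net point if $q<40K$, and $a_\rho$ itself otherwise. Lemma A.2 now gives
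$$g(z_a)\ge g(x)-\tfrac25u^2\ge g(x_m)-\tfrac12\rho^2 .$$
This proves (i).

### D.2 A family of targets

Fix $K\ge3$, $r\ge1$ and $0<\xi\le1/64$. Put $R=Kr$ and $G=\xi r^2$. Define $H$ on $[0,\infty)$ by $H(0)=0$ and
$$H'(t)=\Big(\min\big\{t+\tfrac12,\ \max\{R-t,\ (1-\xi)(R-t)+\xi r\}\big\}\Big)_+ .$$
This function is nondecreasing and eventually equals a constant $H_\infty$. For $t\ge R-r$, the formula reduces to
$$H'(t)=\big((1-\xi)(R-t)+\xi r\big)_+.\tag{11}$$
For each unit vector $v$, define
$$f_0(x)=H(\|x\|)-\tfrac12\|x\|,\qquad\psi(x)=\xi\int_{\|x\|}^\infty\big(\min\{s,r-s\}\big)_+\,ds,$$
$$g_v(x)=f_0(x)+\tfrac12\langle v,x\rangle+\psi(x-Rv).$$
Let $U_v=\mathbb B(Rv,r)$, the support of the last term.

**Lemma D.1.** *Suppose $24R^{1+\beta}G^{-\beta/2}\le A\le L$. Then $f_0$ and $g_v$ are $1$-smooth and $L$-Lipschitz. For the target $g_v$, every design outside $U_v$ has shortfall at least $G/6$.*

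*Proof.* Put $\sigma=\sqrt G/4\le r/32$. The hypothesis implies
$$6R\le6R(R/\sigma)^\beta\le A.\tag{12}$$

*Regularity.* The radial derivative $\varphi=H'-1/2$ of $f_0$ is $1$-Lipschitz and vanishes at $0$. So $\nabla f_0$ is locally Lipschitz. At almost every point, its derivative has eigenvalues $\varphi'(t)$ and $\varphi(t)/t$, where $t=\|x\|$. Both lie in $[-1,1]$.

For $t>R-r$, (11) gives $|\varphi'(t)|\le1-\xi$ and $|\varphi(t)|/t\le r/(R-r)\le1/2$. The same radial calculation shows that $\psi$ is $\xi$-smooth. Since $U_v\subset\{\|x\|\ge R-r\}$, the Hessian of $g_v$ has norm at most $1$ almost everywhere. Hence $g_v$ is $1$-smooth.

Also $|\varphi|\le R$ and $\|\nabla\psi\|\le\xi r/2$. So the gradients of $f_0$ and $g_v$ have norm at most $2R$, which is at most $L$ by (12).

*The trajectory.* At a point $tv$ with $0\le t\le R$, the gradient of $g_v$ is a multiple of $v$ with coefficient at least $\min\{t+1/2,\ R-t\}$. Follow the iterates $tv$ until $t\ge R-\sigma$ for the first time.

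While $t+1/2\le R-t$, each step multiplies $t+1/2$ by at least $1+h$. This phase ends within $k_1$ steps, where $k_1$ is the least integer with $(1+h)^{k_1}>R+1/2$. Note that $(1+h)^{k_1}\le3R$.

Afterwards, each step replaces $R-t$ by at most $(1-h)(R-t)$. This phase ends within $k_2$ steps, where $k_2$ is the least positive integer with $(1-h)^{k_2}\le\sigma/R$. Note that $(1+h)^{k_2}\le2(R/\sigma)^\beta$.

By (12), $k_1+k_2\le m$. So the polygonal path through $x_0,\dots,x_m$ contains $(R-\sigma)v$.

*The benchmark.* The target does not decrease along this path, because
$$\frac{d}{ds}g_v\big(x+s\nabla g_v(x)\big)\ge(1-s)\|\nabla g_v(x)\|^2\ge0\qquad(0\le s\le h).$$
Using (11) and $\xi r\le\sqrt G/8$,
$$
\begin{aligned}
g_v(x_m)\ge H(R-\sigma)+\psi(\sigma v)&\ge H_\infty-\frac{(\sigma+\xi r)^2}{2(1-\xi)}+\frac G4-\frac{\xi\sigma^2}2\\
&\ge H_\infty+G\Big(\frac14-\frac1{14}-\frac1{2048}\Big)\ge H_\infty+\frac G6 .
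\end{aligned}
$$
Outside $U_v$, we have $g_v(x)\le H(\|x\|)\le H_\infty$. ∎

**Lemma D.2.** *If $v$ is uniform on the unit sphere, then $\Pr[z\in U_v]\le\frac12K^{-(d-1)}$ for every fixed $z$.*

*Proof.* The event requires $z\ne0$ and an angle of at most $\theta=\arcsin(1/K)$ between $z$ and $v$. Substituting $\sin\alpha=u/K$,
$$\int_0^\theta\sin^{d-2}\alpha\,d\alpha=K^{-(d-1)}\int_0^1\frac{u^{d-2}\,du}{\sqrt{1-u^2/K^2}}\le K^{-(d-1)}\int_0^{\pi/2}\sin^{d-2}\alpha\,d\alpha .$$
Divide by $\int_0^\pi\sin^{d-2}\alpha\,d\alpha$. ∎

### D.3 Lower bound

Assume $A\le L$ and draw $v$ uniformly. We use the family twice, with different parameters.

**The query term.** Take
$$K=3N^{1/(d-1)},\qquad r=r_1:=\frac{A}{192K^{1+\beta}},\qquad\xi=\frac1{64}.$$
Suppose $r_1\ge1$. Then $G=r_1^2/64$ and $24R^{1+\beta}G^{-\beta/2}\le192K^{1+\beta}r_1=A$, so Lemma D.1 applies. Pair $g_v$ with the surrogate $f_v=f_0+\psi(\cdot-Rv)$, whose gradient error is $1/2$.

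Fix the procedure's seed and run it on $f_0$. It queries or returns at most $N+n\le2N$ points, none of which depends on $v$. By Lemma D.2, they all avoid $U_v$ with probability at least $2/3$. On that event the run on $f_v$ is identical, so the shortfall is at least $G/6$. Averaging over seeds, the risk is at least $G/9=r_1^2/576$.

If $r_1<1$, then $r_1^2/576-1$ is negative. In either case,
$$\mathcal R(N,n)\ge r_1^2/576-1.\tag{13}$$

**The candidate term.** Take
$$K=3n^{1/(d-1)},\qquad r=r_2:=\Big(\frac{A}{24K^{1+\beta}}\Big)^{\gamma},\qquad\xi=\frac1{r_2}.$$
Suppose $r_2\ge64$. Then $G=r_2$ and $24R^{1+\beta}G^{-\beta/2}=24K^{1+\beta}r_2^{1/\gamma}=A$, so Lemma D.1 applies. Now $\|\nabla\psi\|\le1/2$, so the single surrogate $f_0$ is admissible for every $g_v$.

The returned list is therefore independent of $v$, however many queries are made. By Lemma D.2, it avoids $U_v$ with probability at least $2/3$. The risk is at least $r_2/9$.

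If $r_2<64$, then $r_2/64-1$ is negative. In either case,
$$\mathcal R(N,n)\ge r_2/64-1.\tag{14}$$

Up to universal constant factors, $r_1^2$ and $r_2$ are the two terms of $\Lambda_{d-1}$. Averaging (13) and (14) proves (ii).

**Matching the bounds.** Let $d\ge1+\log A$, and let $B$ be either budget, $N$ or $n$. If $B^{1/d}\ge A$, the corresponding term of $\Lambda_d$ is at most $1$. Otherwise
$$B^{1/(d-1)}\le A^{1/(d-1)}B^{1/d}\le eB^{1/d}.$$
Hence $\Lambda_d\le2+e^4\Lambda_{d-1}$. Together with (i) and $1+\mathcal R(N,n)\ge\max\{1,c\Lambda_{d-1}\}$, this proves (iii). ∎

## E. Limitations

As in (1), the guarantees are worst-case and assume a uniform error bound on the surrogate. They do not address how much data is needed to obtain that bound, whether the raw data can help further, or whether random starting points are easier. They concern the shortfall and make no claim about improving the absolute difference in (1).

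The randomized full-access risk is determined only within a factor of four. The lower bound in Theorem 4.2 requires $\varepsilon A\le\ell$, and in dimensions below $1+\log A$ a gap remains between the exponents $1/d$ and $1/(d-1)$.
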